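# How Succinct Can Predictions for Online Speed Scaling Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online speed scaling with deadlines on one machine that consumes power $s^\alpha$ at speed $s$. Balkanski, Li, Stein, and Zhu recently showed that $(1+\varepsilon)$-consistency is possible with succinct predictions: one real number per job, or one per time slot. We determine how far any prediction can be compressed, in the limit of many jobs or slots. With $b$ bits per job, consistency arbitrarily close to $1/(1-2^{-b})$ is achievable for every $\alpha>1$, together with bounded robustness. Our main lower bound shows that this is exactly the best bound that holds for all $\alpha$, even for randomized algorithms. For example, one bit per job gives a ratio of 2, whereas the deterministic ratio without predictions is exponential in $\alpha$. For each fixed $\alpha$, the optimal consistency is $1+\Theta_\alpha(2^{-b})$. If releases and deadlines lie on a known time grid and the prediction has $b$ bits per slot, the optimal consistency on a worst-case grid is $1+\Theta_\alpha(16^{-b})$.

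## 1 Introduction

A processor saves energy by running slowly, but work that it postpones may later compete with work that it did not expect. The speed scaling problem of Yao et al. [18] models this tension. Jobs with deadlines arrive over time, speed $s$ requires power $s^\alpha$, and the objective is total energy. The Optimal Available algorithm is $\alpha^\alpha$-competitive [9], and no deterministic online algorithm has a ratio below $e^{\alpha-1}/\alpha$ [8].

Predictions of the future jobs overcome this barrier [7, 2, 6]. Balkanski et al. [5] showed that it is enough to predict the optimal speeds. They obtain $(1+\varepsilon)$-consistency and bounded robustness from one speed per job, or from the machine speed profile. On a time grid with $m$ slots, that profile consists of $m$ numbers, compared with $\Theta(m^2)$ for the input. They identify this succinctness as a main advantage of speed predictions.

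This paper asks how much more succinct a prediction could be. Counting real numbers cannot answer the question, since one real number can encode many. We therefore count bits and allow the prediction to have any meaning. Our lower bounds thus apply to finite-precision versions of all the prediction models above.

**Bits per job.** Let $C_\alpha(b)$ be the best consistency achievable with $b$ bits per job, as the number of jobs grows. A relative error $\rho$ in a speed multiplies power by $(1+\rho)^\alpha$. This suggests that a constant ratio requires about $\log\alpha$ bits per job, plus further bits for the magnitudes of the speeds, which are unbounded. We show that any constant $b>0$ suffices.

**Bits per slot.** Let $G_\alpha(b)$ be the corresponding quantity on a known time grid, with $b$ bits per slot and any number of jobs. The tradeoff here is different. Uncertainty about when a job arrives can cause a loss that is linear in the error. Uncertainty only about how much work arrives can be handled at a quadratic loss.

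We prove three results.

1. **An exact bound over all $\alpha$.** For every $b>0$,
$$\sup_{\alpha>1}C_\alpha(b)=\lim_{\alpha\to\infty}C_\alpha(b)=\frac{1}{1-2^{-b}}$$
(Theorems 3.3 and 4.4). Our algorithm comes within a factor $1+\delta$ of this bound, reads its bits as jobs arrive, and is $O_\alpha(\delta^{1-\alpha})$-robust.

2. **The tight order for each fixed $\alpha$.** We show that $C_\alpha(b)=1+\Theta_\alpha(2^{-b})$. So $(1+\varepsilon)$-consistency takes $\log_2(1/\varepsilon)\pm O_\alpha(1)$ bits per job for $\varepsilon\le1$. For $\alpha\ge2$, the number lies between $\log_2(1/\varepsilon)-8$ and $\log_2(1+1/\varepsilon)$. Compressed job speeds attain the upper bound, so no other type of prediction is substantially shorter.

3. **The tight order on a grid.** For each fixed $\alpha$, we show that $G_\alpha(b)=1+\Theta_\alpha(16^{-b})$ (Theorem 5.2). So $(1+\varepsilon)$-consistency takes $\frac14\log_2(1/\varepsilon)\pm O_\alpha(1)$ bits per slot. This result concerns consistency only.

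The exact values of $C_\alpha(b)$ and $G_\alpha(b)$ for a fixed $\alpha$ remain open. Our results concern the length of an accurate prediction and do not address how to learn it.

**Additional discussion of related work.** Our model is that of online algorithms with advice [10, 12], where the advice may be untrusted [1]. Advice has been studied for bin packing and load balancing [15], but we know of no earlier bounds of this kind for speed scaling with deadlines. Recent work considers quantization for a quadratic power allocation problem [3] and compressed predictions for metrical task systems [13].

The closest result in form is due to Boyar et al. [11]. They show that ratio $c$ takes $\log_2(1+(c-1)^{c-1}/c^c)$ bits per request for problems equivalent to guessing a binary string from above. We relate speed scaling, for large $\alpha$, to guessing a nonnegative real vector from above. The main new step is Lemma 3.1. It extracts such guesses from an arbitrary scheduling algorithm, even though the algorithm may vary its speed continuously and carry work forward.

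We borrow several tools. Lemma 3.2 is a standard converse argument from rate-distortion theory; see Mikkelsen [14] for information-theoretic lower bounds on advice. The mixture of an atom and an exponential in Theorem 3.3 is the extremal input for the exponential-noise channel of Verdú [17]. Lemma 4.3 is a random covering argument in the style of Rogers and Zong [16]. Dividing the jobs between the prediction and a fallback algorithm follows [5, 6]. The robustness order $\delta^{1-\alpha}$ already appears in Antoniadis et al. [2], for predictions of release dates and deadlines.

## 2 Preliminaries

An instance $J$ is a finite set of jobs, indexed in order of release. Job $j$ has work $w_j>0$ and a window $[r_j,d_j]$, and it is revealed at time $r_j$. A feasible schedule gives each job a rate $s_j(t)\ge0$ that is supported on its window and has integral $w_j$. The machine speed is $s=\sum_js_j$, and $\mathrm{cost}(s)=\int s(t)^\alpha dt$, where $\alpha>1$. We write $\mathrm{opt}(J)$ for the minimum cost and $J_{\le t}$ for the jobs released by time $t$. Subscripts in $O_\alpha(\cdot)$ list the parameters on which the constant may depend.

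We use two classical facts [18]; see also [5, Lemmas E.1 and E.2].

- **(F1)** Fix either the machine speed function or the processing time of every job. If some preemptive schedule meets all deadlines, then earliest-deadline-first (EDF) does.
- **(F2)** There is an optimal schedule that runs one job at a time and changes speed only at releases and deadlines. It processes job $j$ only at speed $\ell_j^\star$, the minimum machine speed in the window of $j$.

We also use the triangle inequality for the norm $\mathrm{cost}(\cdot)^{1/\alpha}$.

**Example.** For $v\in(1,2]$, let $J(v)$ consist of the two jobs $(r,d,w)=(0,2,2)$ and $(1,2,2v-2)$. The constant speed $v$ is optimal and costs $2v^\alpha$. An online algorithm chooses the work $Y\in[0,2]$ done in $[0,1]$ before it sees $v$. By convexity, it pays at least
$$Y^\alpha+(2v-Y)^\alpha. \tag{1}$$

**The predictions.** The following definition places no restriction on what is predicted.

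**Definition 2.1.** A *$B$-bit scheme* consists of a predictor, which maps each instance to a string of $B$ bits, and an online algorithm, which receives a string at time 0. The algorithm must be feasible for every string. The scheme is *$\gamma$-consistent* if its cost is at most $\gamma\,\mathrm{opt}(J)$ when it receives the predictor's string for $J$. It is *$\gamma$-robust* if this bound holds for every string.

A randomized scheme is a distribution over deterministic schemes and is evaluated by its expected cost. In particular, the predictor sees the random choices. All maps are assumed measurable.

**Definition 2.2.** Let $C_\alpha(n,B)$ be the infimum of the consistency of randomized $B$-bit schemes on instances with $n$ jobs. For real $b>0$, let $C_\alpha(b)=\limsup_{n\to\infty}C_\alpha(n,\lfloor bn\rfloor)$.

For a known grid $t_0<\dots<t_m$, consider the same infimum on instances whose releases and deadlines are grid points. Let $G_\alpha(m,B)$ be its supremum over all grids with $m$ slots, and let $G_\alpha(b)=\limsup_{m\to\infty}G_\alpha(m,\lfloor bm\rfloor)$.

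Our lower bounds also hold for the $\liminf$, and our upper bounds use deterministic schemes.

**Table 1:** Bounds on the optimal consistency minus one.

| Prediction length | Regime | Lower bound | Upper bound | Result |
|---|---|---|---|---|
| $b$ bits per job | fixed $b$, $\alpha\to\infty$ | $(1-o(1))/(2^b-1)$ | $1/(2^b-1)$ | Theorems 3.3, 4.4 |
| $b$ bits per job | fixed $\alpha$ | $\Omega_\alpha(2^{-b})$ | $O_\alpha(2^{-b})$ | Theorems 3.3, 4.4 |
| $b$ bits per slot | fixed $\alpha$ | $\Omega_\alpha(16^{-b})$ | $O_\alpha(16^{-b})$ | Theorem 5.2 |

## 3 The Lower Bound

This section gives the lower bounds in the first two rows of Table 1. The proofs are in Appendix A.

**The instances.** Fix $\Lambda>1$ and $X_1,\dots,X_n\in(1,\Lambda]$, and set $X_{n+1}=1$. The *chain instance* for $X$ has $n+1$ jobs, all with deadline 1. Starting from $r_1=0$, define
$$w_i=(1-r_i)^{(\alpha-1)/\alpha},\qquad r_{i+1}=r_i+(1-r_i)\,X_i^{-1/(\alpha-1)}.$$
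Thus $r_{n+2}=1$. We call $[r_i,r_{i+1})$ *phase $i$*. Running job $i$ at constant speed throughout phase $i$ costs $w_i^\alpha/(r_{i+1}-r_i)^{\alpha-1}=X_i$. Hence the optimal cost is at most $\sum_{i\le n+1}X_i$.

When job $i$ arrives, the input has revealed only $X_1,\dots,X_{i-1}$. The algorithm does not know how long the phase will last, and so it does not know how much energy to spend on the job. Spending more than $X_i$ wastes the difference. Spending less leaves work for the next phase, where the marginal price of work is higher by a factor of at least
$$K=\frac1\Lambda\Big(\frac{\alpha-1}{\ln\Lambda}\Big)^{(\alpha-1)/\alpha}.$$

**Analysis.** A *forecaster* is a rule that outputs a real number $Y_i$ as a function of $X_1,\dots,X_{i-1}$, for each $i$. For $H\ge1$, define the asymmetric loss
$$\mathcal L_H(x,y)=(y-x)^++H(x-y)^+.$$
The first lemma turns a scheduling algorithm into a forecaster. The second limits how well the best of $N$ forecasters can do.

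**Lemma 3.1.** *Suppose that $K>1$. For every deterministic online algorithm ALG without predictions, there is a forecaster such that, on every chain instance and for every $H\ge1$,*
$$\mathrm{cost}(\mathrm{ALG})-\sum_{i=1}^{n+1}X_i\ \ge\ \frac{K-1}{K+H}\sum_{i=1}^n\mathcal L_H(X_i,Y_i).$$

**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be independent copies of a bounded random variable $Z$, and let $\mathcal L\ge0$ be a loss function. Suppose that $\lambda,M>0$ and $\theta\ge0$ satisfy $\mathbb E\,e^{\theta Z-\lambda\mathcal L(Z,y)}\le M$ for all $y\in\mathbb R$. Then any $N$ forecasters $Y^1,\dots,Y^N$ for this sequence satisfy*
$$\mathbb E\min_{a\le N}\sum_{i=1}^n\mathcal L(Z_i,Y_i^a)\ \ge\ \frac{n\theta\,\mathbb EZ-n\ln M-\ln N}{\lambda}.$$

A deterministic $B$-bit scheme selects one of $2^B$ algorithms without predictions, so the two lemmas can be combined. For fixed $\alpha$, we draw the $X_i$ uniformly from a short interval. For large $\alpha$, both $\Lambda$ and $K$ can be large, which leaves room for a distribution that gives the exact constant.

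**Theorem 3.3.** *The following hold for all $b>0$.*

*(a) For every $\alpha>1$, we have $C_\alpha(b)\ge1+c_\alpha2^{-b}$, where $c_\alpha>0$ depends only on $\alpha$. For $\alpha\ge2$, one can take $c_\alpha=1/200$.*

*(b) There is an absolute constant $c$ such that, for every $\alpha\ge2$,*
$$C_\alpha(b)\ \ge\ 1+\frac{1}{2^b-1}\Big(1-\frac{c\,\ln^2\alpha}{(1-2^{-b})\,\alpha^{1/3}}\Big).$$

## 4 The Matching Algorithm

This section gives a scheme that matches Theorem 3.3(b) as $\alpha\to\infty$. The proofs are in Appendix B.

Let $x_j=w_j(\ell_j^\star)^{\alpha-1}$ be the energy that the optimal schedule spends on job $j$, so that $\sum_jx_j=\mathrm{opt}(J)$. We describe the speed of job $j$ by an *energy budget* $y_j$. Budgets with $y_j\ge x_j$ for all $j$ are feasible and cost $\sum_jy_j$. The task is therefore to describe a vector that dominates $x$ and has a small sum. This task does not involve $\alpha$.

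**The fallback.** When job $j$ arrives, GREEDY permanently assigns it the feasible rate function $g_j$ that minimizes
$$z_j=\mathrm{cost}(g_1+\dots+g_j)-\mathrm{cost}(g_1+\dots+g_{j-1}).$$
This function is found by water-filling in the window of $j$. The following lemma is the load balancing argument of Awerbuch et al. [4].

**Lemma 4.1.** *The cost of GREEDY is $\sum_jz_j\le(2\alpha)^\alpha\mathrm{opt}(J)$. For every $S\subseteq J$, we have $\mathrm{cost}(\sum_{j\in S}g_j)\le\sum_{j\in S}z_j$.*

For a parameter $\eta\in(0,1)$, define the *fallback price* $f_j=(2\alpha/\eta)^{\alpha-1}z_j>0$. It is known when $j$ arrives, and
$$\sum_jf_j\le\Gamma\,\mathrm{opt}(J),\qquad\text{where }\Gamma=(2\alpha/\eta)^{\alpha-1}(2\alpha)^\alpha. \tag{2}$$

**The algorithm.** Algorithm 1 uses a job's budget only if it is below the fallback price and keeps the schedule feasible.

> **Algorithm 1:** scheduling with energy budgets
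>
> **Input:** jobs released online, each with a budget $y_j\in(0,\infty]$
>
> 1. Initialize $J^{\rm p},J^{\rm on}\leftarrow\emptyset$, and simulate GREEDY on all jobs.
> 2. When job $j$ arrives, set $\hat\ell_j=(y_j/w_j)^{1/(\alpha-1)}$.
> 3. If $y_j<f_j$ and the jobs $i\in J^{\rm p}\cup\{j\}$ can meet their deadlines with processing times $w_i/\hat\ell_i$, add $j$ to $J^{\rm p}$. Otherwise add $j$ to $J^{\rm on}$.
> 4. Run $J^{\rm p}$ by EDF, each job $j$ at speed $\hat\ell_j$. In parallel, run each $j\in J^{\rm on}$ at rate $g_j$.

**Lemma 4.2.** *Algorithm 1 is always feasible and costs at most $(1+\eta)\Gamma\,\mathrm{opt}(J)$. If $y_j\ge\min\{x_j,f_j\}$ for all $j$, it costs at most $(1+\eta)\sum_j\min\{y_j,f_j\}$.*

**Encoding the budgets.** We encode the budgets of $L$ consecutive jobs together, using the following codebook.

**Lemma 4.3.** *Let $L\ge2$, $\beta>0$, and $R=1/(1-2^{-\beta})$. There is a set $Q\subset\mathbb R_{>0}^L$ with $\log_2|Q|\le\beta L+O(\log L)$ such that every vector in $Q$ has sum at most $R$, and every nonnegative vector with sum at most $1-1/L$ is dominated coordinatewise by a vector in $Q$.*

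The codeword must also be scaled, and the scale has no a priori bound. We express it relative to the fallback price of one job in the block. Jobs that precede this job are cheap enough to leave to GREEDY.

**Theorem 4.4.** *For all $\alpha>1$, $b>0$, and $\delta\in(0,1)$, there is a deterministic scheme that is $\frac{1+\delta}{1-2^{-b}}$-consistent and $O_\alpha(\delta^{1-\alpha})$-robust. Its algorithm does not need to know $n$, and it reads at most $bj+O_{b,\delta}(\log2\alpha)$ bits to handle the first $j$ jobs. Consequently,*
$$C_\alpha(b)\le\frac1{1-2^{-b}}=1+\frac1{2^b-1}.$$

For $b\ge1$, this bound is at most $1+2\cdot2^{-b}$. For $b<1$, GREEDY gives $C_\alpha(b)\le(2\alpha)^\alpha$. Together with Theorem 3.3, these bounds give the first two results of the introduction.

The initial $O(\log 2\alpha)$ bits cannot be avoided. Suppose that a deterministic $\gamma$-consistent scheme can receive only $N$ different messages before the second job arrives. In the example of Section 2, some $v\in(1,2]$ is at distance at least $1/(3N)$ from all $N$ possible values of $Y$. By (1), we get $2\gamma\ge(1+1/(6N))^\alpha$, and so $N\ge\alpha/(12\ln2\gamma)$.

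## 5 Predictions on a Time Grid

This section treats the setting in which Balkanski et al. [5, Section 5] compare the sizes of speed predictions and job predictions. The proofs are in Appendix C.

**The lower bound.** We place independent copies of $J(v)$ side by side. Each copy occupies two slots and so receives $2b$ bits. This leaves an error of order $4^{-b}$ in $v$, and the loss is quadratic in the error.

**The upper bound.** Call an instance *flat at speed $v$* if it can be scheduled at a constant speed $v>0$ without idling in any slot. We show that $O(m)$ bits suffice to decompose any instance into flat ones. A flat instance with one slot needs no further bits. One with four or more slots has enough bits for a precise speed. For two or three slots, we quantize more finely when a slot does little work or leaves little work behind.

**Lemma 5.1.** *Let $D\ge2$ be an integer. Consider instances on $h$ known slots of total length $T$ that are flat at some speed $v\le\bar v$, where $\bar v$ is known. There is a scheme with $\frac h2\log_2D+O(1)$ bits whose cost, given the predictor's string, is at most $Tv^\alpha+O_\alpha(D^{-2})\,T\bar v^\alpha$.*

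**Theorem 5.2.** *For every $\alpha>1$, there are constants $c'_\alpha,c''_\alpha>0$ such that, for all $b>0$,*
$$1+c'_\alpha16^{-b}\le G_\alpha(b)\le1+c''_\alpha16^{-b}.$$

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.1

Let $E_i$ be the energy that ALG spends in phase $i$. Let $q_i\ge0$ be the unfinished work of jobs $1,\dots,i$ at the end of that phase, so $q_0=q_{n+1}=0$. We first prove the inequality with $E_i$ in place of $Y_i$.

Define the price $\pi_i=\alpha X_i/w_i$. For $i\le n$, the inequality $1-e^{-u}\le u$ gives
$$\frac{\pi_{i+1}}{\pi_i}=\frac{X_{i+1}}{X_i}\Big(1-X_i^{-1/(\alpha-1)}\Big)^{-(\alpha-1)/\alpha}\ge K. \tag{3}$$
The work done in phase $i$ is $w_i+q_{i-1}-q_i\ge0$. By Jensen's inequality and then Bernoulli's inequality,
$$E_i\ge X_i\Big(1+\frac{q_{i-1}-q_i}{w_i}\Big)^\alpha\ge X_i+\pi_i(q_{i-1}-q_i). \tag{4}$$
In particular, $(X_i-E_i)^+\le\pi_iq_i$. Let
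$$\mathrm{Reg}=\sum_{i=1}^{n+1}(E_i-X_i),\qquad U=\sum_{i=1}^{n+1}(X_i-E_i)^+.$$
Summing (4) and applying (3), we get
$$\mathrm{Reg}\ge\sum_{i=1}^n(\pi_{i+1}-\pi_i)q_i\ge(K-1)\sum_{i=1}^{n+1}\pi_iq_i\ge(K-1)U.$$
Since $\mathcal L_H(x,y)=(y-x)+(H+1)(x-y)^+$, it follows that
$$\sum_{i=1}^{n+1}\mathcal L_H(X_i,E_i)=\mathrm{Reg}+(H+1)U\le\frac{K+H}{K-1}\,\mathrm{Reg}. \tag{5}$$

The energy $E_i$ depends on $X_i$, so it is not yet a forecast. Fix $i\le n$ and $X_1,\dots,X_{i-1}$. Since ALG is online, $E_i=e(X_i)$ for some function $e$ on $(1,\Lambda]$. Increasing $X_i$ shortens the phase and does not change what ALG does before the phase ends. Hence $e$ is nonincreasing. Define
$$Y_i=\sup\big(\{1\}\cup\{x\in(1,\Lambda]:e(x)\ge x\}\big),$$
which depends only on $X_1,\dots,X_{i-1}$.

- If $X_i<Y_i$, there are points $x\in(X_i,Y_i]$ arbitrarily close to $Y_i$ with $e(x)\ge x$. For these points $E_i\ge e(x)\ge x$, so $E_i\ge Y_i$.
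- If $X_i>Y_i$, every $x\in(Y_i,X_i]$ satisfies $E_i\le e(x)<x$, so $E_i\le Y_i$.

Thus $Y_i$ always lies between $X_i$ and $E_i$, and $\mathcal L_H(X_i,Y_i)\le\mathcal L_H(X_i,E_i)$. The lemma follows from (5). ∎

### A.2 Proof of Lemma 3.2

Let $S_a=\sum_i\mathcal L(Z_i,Y_i^a)$. Each $Y_i^a$ is determined by $Z_1,\dots,Z_{i-1}$, so conditioning one step at a time gives $\mathbb E\exp(\theta\sum_iZ_i-\lambda S_a)\le M^n$. Bounding a maximum by a sum, we obtain
$$\mathbb E\exp\Big(\theta\sum_iZ_i-\lambda\min_aS_a\Big)\le NM^n.$$
Jensen's inequality now gives $n\theta\,\mathbb EZ-\lambda\,\mathbb E\min_aS_a\le\ln N+n\ln M$. ∎

### A.3 Proof of Theorem 3.3

Consider a $\gamma$-consistent scheme for $n+1$ jobs that uses $N\le2^{b(n+1)}$ strings. Run it on a chain instance with i.i.d. $X_1,\dots,X_n$. Once the random choices of the scheme are fixed, Lemma 3.1 gives one forecaster $Y^a$ for each string $a$. The optimal cost is at most $\sum_iX_i$, so
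$$(\gamma-1)(n\,\mathbb EX_1+1)\ \ge\ \frac{K-1}{K+H}\ \mathbb E\min_a\sum_{i=1}^n\mathcal L_H(X_i,Y_i^a). \tag{6}$$
Lemma 3.2 applies for each outcome of the scheme's random choices, and therefore also to the average.

**Part (a).** Since $K\to\infty$ as $\Lambda\downarrow1$, we can choose $\Lambda=1+\xi$ with $\xi\in(0,1]$ and $K\ge2$. For $\alpha\ge2$, the value $\xi=1/6$ works, because it gives $K\ge\frac67\sqrt6>2$.

Let $X_i$ be uniform on $(1,1+\xi]$, and take $H=1$, $\theta=0$, and $\lambda=2e\,2^b/\xi$. For every $y$,
$$\mathbb E\,e^{-\lambda|X_1-y|}\le\frac{2}{\lambda\xi}=\frac{2^{-b}}e.$$
By Lemma 3.2, the expectation on the right of (6) is at least $(n-b\ln2)/\lambda$. We also have $(K-1)/(K+1)\ge1/3$ and $\mathbb EX_1\le2$. Letting $n\to\infty$ gives
$$C_\alpha(b)-1\ge\frac1{6\lambda}=\frac{\xi}{12e}\,2^{-b}.$$
For $\xi=1/6$, the coefficient exceeds $1/200$.

**Part (b).** We may assume that $\alpha$ exceeds a large absolute constant, since otherwise the bound is trivial for large $c$. Set $\lambda=2^b-1$, $H=\alpha^{1/3}$, and $\theta=1$. Let $Z$ have an atom of mass $\kappa$ at 0 and density $\kappa\lambda e^{-z}$ on $(0,\ln\alpha]$. Normalization gives
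$$\frac1\kappa=1+\lambda\Big(1-\frac1\alpha\Big)\in\Big[2^b\Big(1-\frac1\alpha\Big),\,2^b\Big]. \tag{7}$$
Let $X_i=2+HZ_i$, where the $Z_i$ are independent copies of $Z$, and let $\Lambda=2+H\ln\alpha$. Then $K=\Omega(\alpha^{2/3}/\ln^2\alpha)$, and so
$$\frac{K-1}{K+H}=1-O\big(\alpha^{-1/3}\ln^2\alpha\big). \tag{8}$$
For $y\ge0$, we have
$$\mathbb E\,e^{Z-\lambda\mathcal L_H(Z,y)}\le\kappa\Big(e^{-\lambda y}+\int_0^y\lambda e^{-\lambda(y-z)}dz+\int_y^\infty\lambda e^{-\lambda H(z-y)}dz\Big)=\kappa\Big(1+\frac1H\Big).$$
The same bound holds for $y<0$, because then $\mathcal L_H(Z,y)\ge\mathcal L_H(Z,0)$. We may therefore take $M=\kappa(1+1/H)$. By (7),
$$-\ln M\ge b\ln2-\frac2\alpha-\frac1H\ge b\ln2-\frac3H.$$
Since $\mathcal L_H(X_i,Y)=H\,\mathcal L_H(Z_i,(Y-2)/H)$, Lemma 3.2 shows that the expectation on the right of (6) is at least
$$\frac{n(H\,\mathbb EZ-3)-Hb\ln2}{\lambda}.$$
Letting $n\to\infty$, we obtain
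$$C_\alpha(b)-1\ \ge\ \frac1{2^b-1}\cdot\frac{K-1}{K+H}\cdot\frac{H\,\mathbb EZ-3}{H\,\mathbb EZ+2}.$$
By (7), $\mathbb EZ=\kappa\lambda\big(1-\frac{1+\ln\alpha}{\alpha}\big)\ge\frac12(1-2^{-b})$. So the last factor is at least $1-10/((1-2^{-b})H)$. Combining this with (8) completes the proof. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

By convexity, for any rate function $a\ge0$, the increment $\mathrm{cost}(s+a)-\mathrm{cost}(s)$ does not decrease when $s$ increases pointwise. The second claim follows by adding the functions $g_j$, $j\in S$, in order of index.

For the first claim, let $s_j^\star$ be the optimal rates, and write $g=\sum_jg_j$ and $s^\star=\sum_js_j^\star$. GREEDY could have chosen $s_j^\star$ for job $j$. By the same monotonicity,
$$z_j\le\mathrm{cost}\Big(g+\sum_{i\le j}s_i^\star\Big)-\mathrm{cost}\Big(g+\sum_{i<j}s_i^\star\Big).$$
Summing over $j$ gives $2\,\mathrm{cost}(g)\le\mathrm{cost}(g+s^\star)$. The triangle inequality then gives
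$$\mathrm{cost}(g)\le(2^{1/\alpha}-1)^{-\alpha}\,\mathrm{opt}(J)\le(2\alpha)^\alpha\,\mathrm{opt}(J).\qquad∎$$

### B.2 Proof of Lemma 4.2

Adding $j$ to $J^{\rm p}$ does not change the EDF schedule of $J^{\rm p}$ before time $r_j$. So the algorithm runs the EDF schedule of the final set $J^{\rm p}$. This schedule is feasible by Step 3 and (F1), and on its own it costs $\sum_{j\in J^{\rm p}}y_j$. The rates $g_j$ are feasible for $J^{\rm on}$.

Let $\mu=\eta/(2\alpha)$. By convexity, $(u+u')^\alpha\le(1-\mu)^{1-\alpha}u^\alpha+\mu^{1-\alpha}(u')^\alpha$ for all $u,u'\ge0$. Moreover, $(1-\mu)^{1-\alpha}\le1/(1-\alpha\mu)\le1+\eta$. By Lemma 4.1, the total cost is thus at most
$$(1+\eta)\Big(\sum_{j\in J^{\rm p}}y_j+\sum_{j\in J^{\rm on}}f_j\Big). \tag{9}$$
Every $j\in J^{\rm p}$ has $y_j<f_j$, so (2) gives the first bound.

Now suppose that $y_j\ge\min\{x_j,f_j\}$ for all $j$. Then $y_j<f_j$ implies $y_j\ge x_j$, and hence $\hat\ell_j\ge\ell_j^\star$. The processing times of all such jobs are at most their processing times in the optimal schedule, so the feasibility test in Step 3 never fails. Therefore $J^{\rm p}=\{j:y_j<f_j\}$, and (9) is the second bound. ∎

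### B.3 Proof of Lemma 4.3

Let $\Delta=\{x\in\mathbb R^L_{\ge0}:\sum_ix_i\le1\}$, and let $V$ be the set of points of $\Delta$ whose coordinates are multiples of $L^{-2}$. Then $|V|\le(L^2+1)^L$. Every nonnegative vector with sum at most $1-1/L$ rounds up to a point of $V$, so it suffices to dominate $V$.

Draw $y$ uniformly from $R\Delta$. For $x\in V$, the set $\{y\in R\Delta:y\ge x\}$ is a translate of $(R-\sum_ix_i)\Delta$. Hence
$$\Pr[y\ge x]\ge(1-1/R)^L=2^{-\beta L}.$$
Let $Q$ consist of $\lceil2^{\beta L}(1+\ln|V|)\rceil$ independent draws. By a union bound, the probability that some point of $V$ is not dominated is at most $1/e$. All coordinates are positive almost surely, so a suitable $Q$ exists. ∎

### B.4 Proof of Theorem 4.4

Set $\eta=\delta/12$ and $\beta=b/(1+\eta)$. Since $t\mapsto1-2^{-t}$ is concave and vanishes at 0,
$$R=\frac1{1-2^{-\beta}}\le\frac{1+\eta}{1-2^{-b}}.$$
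Let $L\ge1+1/\eta$ be an integer to be chosen below. Take $Q$ from Lemma 4.3, and let $\zeta=\eta/(L\Gamma)$.

**The message.** Divide the jobs into blocks of $L$ consecutive jobs, where the last block may be shorter. For a block $I$, let
$$x'_j=\min\{x_j,f_j\},\qquad S=\sum_{j\in I}x'_j,\qquad F=\sum_{j\in I}f_j.$$
The predictor sends three items.

1. The position in $I$ of the first job $a$ with $f_a\ge\zeta F$. Such a job exists because $\zeta\le1/L$.
2. The least integer $k\ge0$ for which $u=\zeta f_a(1+\eta)^k$ satisfies $(1-1/L)u\ge S$. Since $S\le F\le f_a/\zeta$, we have $k\le\lceil\log_{1+\eta}(2/\zeta^2)\rceil$.
3. A vector $q\in Q$ that dominates $(x'_j/u)_{j\in I}$, padded with zeros if the block is short.

The algorithm reads this message when the first job of $I$ arrives. It sets $y_j=\infty$ for the jobs before $a$. When $a$ arrives, it computes $f_a$ and $u$, and it sets $y_j=uq_j$ for $a$ and all later jobs of $I$. If the bits do not form a valid message, it sets $y_j=\infty$ throughout the block. These budgets are passed to Algorithm 1.

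**Length.** We have $\log\Gamma=O(\alpha\log(2\alpha/\eta))$, so a message takes $\beta L+O(\log(\alpha L/\eta))$ bits. Since $\beta<b$, this is at most $\lfloor bL\rfloor$ for a suitable $L=O_{b,\delta}(\log2\alpha)$. Handling the first $j$ jobs then takes at most $b(j+L)$ bits.

**Cost.** By Lemma 4.2, the robustness is at most $(1+\eta)\Gamma=O_\alpha(\delta^{1-\alpha})$.

With the predictor's string, $y_j\ge x'_j$ for every job. In a block, the jobs before $a$ have total fallback price at most $L\zeta F=\eta F/\Gamma$. The remaining jobs have total budget at most $Ru$. If $k=0$, then $u\le\zeta F\le\eta F/\Gamma$. If $k>0$, then $u\le(1+\eta)S/(1-1/L)\le(1+\eta)^2S$. Therefore
$$\sum_{j\in I}\min\{y_j,f_j\}\le R\big((1+\eta)^2S+2\eta F/\Gamma\big).$$
Summing over blocks and using (2) gives $\sum_j\min\{y_j,f_j\}\le R(1+\eta)^4\mathrm{opt}(J)$. By Lemma 4.2, the consistency is at most
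$$\frac{(1+\eta)^6}{1-2^{-b}}\le\frac{1+\delta}{1-2^{-b}}.$$

Finally, the scheme for any rate $b'<b$ uses at most $\lfloor bn\rfloor$ bits once $n$ is large. Letting $b'\uparrow b$ and $\delta\downarrow0$ gives the bound on $C_\alpha(b)$. ∎

## C Missing Proofs from Section 5

On a grid, an algorithm can always raise its speed at the start of a slot so as to finish the work due at the end of that slot. We use this rule to keep the schemes below feasible on every string. It is never needed on the predictor's string.

### C.1 Proof of Lemma 5.1

Rescale time and work so that $T=\bar v=1$, and write $\delta=1/D$. If $h=1$, all jobs are known at the start, and no bits are needed. If $h\ge4$, the predictor rounds $v$ up to a multiple of $\delta^2$, and the algorithm runs EDF at that speed. This uses $D^2\le D^{h/2}$ messages and costs at most $v^\alpha+O_\alpha(\delta^2)$. It remains to treat $h\in\{2,3\}$.

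**Plans.** Let $\tau_i$ be the length of slot $i$, and let $W_i\le1$ be the work released by its start. A *plan* is a vector $p$ such that some feasible schedule does exactly $p_i$ units of work in slot $i$. Its *backlog* after slot $i$ is $q_i=W_i-(p_1+\dots+p_i)$. The optimal plan is $p_i^\star=v\tau_i$, with backlogs $q_i^\star$.

By (F1), the algorithm can execute a plan if it learns each $p_i$ by the start of slot $i$. The last entry $p_h$ needs no bits, since it is all the remaining work.

Let $\omega(e,p)=\min\{|e|,e^2/p\}$. We claim that a plan whose speeds $s_i=p_i/\tau_i$ are at most 2 has cost at most
$$v^\alpha+O_\alpha\Big(\sum_i\omega(p_i-p_i^\star,\,p_i^\star)\Big). \tag{10}$$
Indeed, $\sum_i\tau_i(s_i-v)=0$, so the cost exceeds $v^\alpha$ by
$$\sum_i\tau_i\big[s_i^\alpha-v^\alpha-\alpha v^{\alpha-1}(s_i-v)\big].$$
The bracket is $O_\alpha(|s_i-v|)$ because $s_i,v\le2$. It is also $O_\alpha((s_i-v)^2/v)$. This follows from the first bound if $|s_i-v|>v/2$, and from Taylor's theorem and $v\le1$ otherwise. This proves (10). We also note that $\omega(e+e',p)\le4\omega(e,p)+4\omega(e',p)$.

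**Rounding one slot.** Let $i<h$. Suppose that the current plan has $p_k\le p_k^\star$ for all $k\ge i$, and that the algorithm knows the earlier entries. At the start of slot $i$, it then knows the pending work $P=p_i+q_i\le1$. So it knows the candidate set
$$\{\tau_i\}\cup\{(j\delta)^2,\ P-(j\delta)^2:\ j=0,\dots,D\}.$$
The predictor names the smallest candidate $p_i+e$ that is at least $p_i$. Comparing it with the candidates $\tau_i$, $P$, $(\lceil\sqrt{p_i}/\delta\rceil\delta)^2$, and $P-(\lfloor\sqrt{q_i}/\delta\rfloor\delta)^2$ gives
$$p_i+e\le\tau_i,\qquad e\le q_i,\qquad e\le2\delta\sqrt{p_i}+\delta^2,\qquad e\le2\delta\sqrt{q_i}. \tag{11}$$
There are $O(D)$ candidates. If $q_i\le\delta$, the chosen one lies in $[P-\delta,P]$, and this interval contains only $O(\sqrt D)$ candidates.

If $e>0$, we update the plan as follows. Take a schedule that realizes it, and let $\nu_k\le p_k$ be the part of the backlog $q_i$ that this schedule processes in slot $k>i$. Move a fraction $e/q_i$ of each such part to slot $i$. The jobs involved are available in slot $i$, so the result is again a plan. Its speed in slot $i$ is at most 1, and its later entries and backlogs have not increased.

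We now bound the size of this change using (11). If $p_i\ge\delta^2$, then $e^2/p_i^\star\le9\delta^2$, and otherwise $e\le3\delta^2$. So $\omega(e,p_i^\star)\le9\delta^2$. For the later slots,
$$\sum_{k>i}\omega\Big(\frac{e\nu_k}{q_i},\,p_k^\star\Big)\le\frac{e^2}{q_i^2}\sum_{k>i}\nu_k=\frac{e^2}{q_i}\le4\delta^2.$$
By (10), applying one or two rounding steps to $p^\star$ raises the cost by $O_\alpha(\delta^2)$.

**Case 1: $h=2$.** Round slot 1. This uses $O(D)$ messages.

**Case 2: $h=3$ and $\min\{q_1^\star,q_2^\star\}\le\delta$.** Indicate which backlog is small, and then round slots 1 and 2 in order. The first step does not increase $q_2$, so one of the two steps has only $O(\sqrt D)$ candidates. This uses $O(D^{3/2})$ messages.

**Case 3: $h=3$ and $q_1^\star,q_2^\star>\delta$.** Round $v$ up to a multiple $\hat v$ of $\delta^{3/2}$, which uses $O(D^{3/2})$ messages. Run EDF at speed $\hat v\le2$ in the first two slots, and finish the remaining work in the third. No deadline is missed, because $\hat v\ge v$. The machine does not idle in the first two slots, because $\hat v-v\le\delta<\min\{q_1^\star,q_2^\star\}$. Since $v\ge p_3^\star\ge q_2^\star>\delta$, the sum in (10) is at most
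$$\frac{(\hat v-v)^2}{v}+\frac{(\hat v-v)^2}{p_3^\star}\le2\delta^2.$$

One more bit distinguishes Case 2 from Case 3. Every case therefore uses $O(D^{h/2})$ messages and has excess cost $O_\alpha(\delta^2)$. ∎

### C.2 Proof of Theorem 5.2

**Lower bound.** Use $m$ unit slots, and let $n=\lfloor m/2\rfloor$. Place a translated copy of $J(v_i)$ on slots $2i-1$ and $2i$, where $v_1,\dots,v_n$ are independent and uniform on $(1,2]$. The optimal cost is $\sum_i2v_i^\alpha\le2^{\alpha+1}n$.

For a fixed string and fixed random choices, the work $Y_i$ done in slot $2i-1$ is a forecast of $v_i$, and $|Y_i-v_i|\le v_i$. For $|y|<v$, the even function $(v+y)^\alpha+(v-y)^\alpha$ has second derivative at least $\alpha(\alpha-1)(v+|y|)^{\alpha-2}\ge\alpha(\alpha-1)/4$. By (1), copy $i$ therefore costs at least
$$2v_i^\alpha+\frac{\alpha(\alpha-1)}8\,(Y_i-v_i)^2.$$
Apply Lemma 3.2 to the squared loss, with $\theta=0$, $\lambda=4e^2\,16^b$, and $N\le2^{b(2n+1)}$. The Gaussian integral allows us to take $M=2/\sqrt\lambda=4^{-b}/e$. So the expected excess cost is at least
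$$\frac{\alpha(\alpha-1)}8\cdot\frac{n-b\ln2}{\lambda}.$$
Dividing by $2^{\alpha+1}n$ and letting $m\to\infty$ proves the lower bound.

**Upper bound.** Fix an integer $D\ge2$, and let $E=\mathrm{opt}(J)>0$. The prediction has three parts.

*The scale.* As in [6], we ignore the prediction until the released jobs are expensive enough. The predictor names the first grid point $t$ at which $E_0=\mathrm{opt}(J_{\le t})\ge D^{-2\alpha}E$. It also names the integer $k$ with $E\le2^kE_0<2E$. This takes $O_{\alpha,D}(\log 2m)$ bits, and from time $t$ on the algorithm knows $u=2^kE_0/m$.

The jobs released before $t$ have optimal cost below $D^{-2\alpha}E$. They are run by GREEDY, at a cost of at most $(2\alpha D^{-2})^\alpha E$. Let $J'$ be the remaining jobs, and let $v_1,\dots,v_m$ be the slot speeds of the optimal schedule for $J'$.

*The decomposition.* Call two slots equivalent if they have the same speed and no slot between them is slower. The slowest slots in a job's window are the intersection of that window with one equivalence class. Assign the job to that class. By (F2), the optimal schedule processes the job only there. Hence, after concatenating its slots, each class $A$ of positive speed $v_A$ carries an instance that is flat at speed $v_A$. Classes of speed zero receive no jobs.

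To describe this assignment, scan the slots from left to right and keep a stack of classes whose speeds increase toward the top. At slot $i$, pop all classes that are faster than $v_i$. Add slot $i$ to the top class if that class has speed $v_i$, and otherwise push a new class. The predictor sends this sequence of at most $2m$ operations, which takes $O(m)$ bits and determines the classes.

After slot $i$ is scanned, the stack holds exactly the slots $i'\le i$ that have no slower slot in $(i',i]$. So a job whose window ends with slot $i$ belongs to the deepest class on that stack that meets its window. The algorithm can therefore assign each job to its class on arrival.

*The speeds.* Let $T_A$ be the total length of class $A$. The predictor sends the integers $a_A=\lceil T_Av_A^\alpha/u\rceil$ in unary. Their sum is at most $E/u+m\le2m$, so this takes $O(m)$ bits. Define $\bar v_A$ by $T_A\bar v_A^\alpha=a_Au$. Then
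$$\bar v_A\ge v_A\qquad\text{and}\qquad\sum_AT_A\bar v_A^\alpha\le2mu\le4E.$$
Apply Lemma 5.1 to each class with $a_A>0$. The classes occupy disjoint slots, so the cost for $J'$ is at most $(1+O_\alpha(D^{-2}))E$.

By the triangle inequality, adding the GREEDY part keeps the total cost at $(1+O_\alpha(D^{-2}))E$. The prediction has at most
$$\frac m2\log_2D+c_0m+O_{\alpha,D}(\log 2m)$$
bits, where $c_0$ is an absolute constant.

If $b\ge c_0+2$, take $D=\lfloor4^{\,b-c_0-1}\rfloor$. The prediction then fits in $\lfloor bm\rfloor$ bits for large $m$, and $D^{-2}=O(16^{-b})$. If $b<c_0+2$, GREEDY alone gives the bound for a sufficiently large $c''_\alpha$. ∎
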